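# Erase, Rotate, Write: The Place of the Rotation Decides Whether a Delta Rule Can Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary-state Gated DeltaNet (Rose-GDN) rotates its memory between the erase and the write. Other rotary delta rules rotate before both. The two orders have the same family of transition matrices, and we ask whether they have the same power. Without reflections, they do not. If each layer decodes a symbol with a positive margin, the usual order recognizes exactly the regular languages with solvable syntactic monoid, although its state can be unbounded. The proof extends Rabin's isolated cut-point theorem, replacing compactness with an energy inequality. If layers are instead coupled by Lipschitz maps, the usual order decides majority only with exponentially small margin, at any depth. In contrast, two Rose-GDN layers decide majority with constant margin. With scratch tokens, one Rose-GDN layer with a $3\times2$ state accepts any recursively enumerable language at constant margin, while the usual order remains regular.

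## 1 Introduction

The state-tracking ability of a linear recurrent network is usually read off its transition matrices. Negative eigenvalues give parity (Grazzi et al., 2025), and products of Householder factors give permutations (Siems et al., 2025). Anonymous (2027) add an input-dependent rotation to Gated DeltaNet (GDN; Yang et al., 2025) and obtain Rose-GDN:

$$\mathbf S_t=\alpha_t\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)\mathbf R_t^\top+\beta_t\mathbf v_t\mathbf k_t^\top. \tag{1}$$

They observe that, in the rotating frame, this rule erases at one address and writes at another. Rotating the keys and queries of GDN (Movahedi et al., 2026), or its state before the delta step (Zhang, 2026), gives a rule with a single address:

$$\mathbf S_t=\alpha_t\mathbf S_{t-1}\mathbf R_t^\top(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)+\beta_t\mathbf v_t\mathbf k_t^\top. \tag{2}$$

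Transition matrices cannot distinguish the two rules, because

$$(\mathbf I-\beta\mathbf k\mathbf k^\top)\mathbf R^\top=\mathbf R^\top\big(\mathbf I-\beta(\mathbf R\mathbf k)(\mathbf R\mathbf k)^\top\big).$$

The constructions of Anonymous (2027) do not distinguish them either: all have $\mathbf R_t\mathbf k_t=\mathbf k_t$, in which case (1) and (2) coincide. So we ask: **does the second address let the network compute anything new?**

It does, and what it adds is unbounded counting. We prove three results.

- **One address is finite-state.** Under a decoding margin, any stack whose updates add a bounded amount of squared norm is equivalent to a finite automaton. For rule (2) we determine the language class exactly.
- **Real-valued coupling does not restore counting.** With feed-forward blocks, convolutions and residual connections between layers, the best margin of rule (2) on majority at length $t$ is $e^{-\Theta(t)}$.
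- **Two addresses count exactly.** An arbitrarily small nonzero rotation lets rule (1) hold integer counters. This gives majority in two layers, which is optimal, and universal computation with scratch tokens in one.

**Organization.** Section 2 defines the models, and Section 3 isolates the difference between the two orders. Section 4 states the theorems, which are proved in the appendices. Section 5 discusses earlier work.

**Notation.** The state $\mathbf s$ of a layer collects all its heads, and $\|\cdot\|$ on states is the Euclidean (Frobenius) norm. On linear maps of states it is the operator norm. We write $\mathcal T_n$ for the block-diagonal planar rotations of $\mathbb R^n$. *Majority* is the set of words over $\{a,b\}$ with more $a$'s than $b$'s.

## 2 Background

### 2.1 Delta-rule layers

Throughout, $\|\mathbf k_t\|=1$, $\alpha_t\in[0,1]$, $\mathbf R_t\in\mathcal T_n$, and a head outputs $\mathbf o_t=\mathbf S_t\mathbf q_t$. Arithmetic is exact and initial states are fixed parameters.

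We assume $\beta_t\in[0,2)$. This is the range used in the group-tracking theorem of Anonymous (2027), and it contains every value of a doubled sigmoid. The endpoint must be excluded: at $\beta=2$ the scalar update $s\mapsto2v-s$ already accumulates an alternating sum.

A **one-address update** is a composition of maps of the form

$$\mathbf S\mapsto\mathbf S\mathbf D(\mathbf I-\beta\mathbf k\mathbf k^\top)+\beta\mathbf v\mathbf k^\top, \tag{3}$$

where $\mathbf D$ has operator norm at most one. This covers rule (2), GDN, DeltaProduct, and Kimi Delta Attention (Kimi Team, 2025).

### 2.2 Networks and margins

We use two models of how layers communicate. The first follows the usual state-tracking constructions, which pass decoded symbols upward, but it allows infinitely many reachable states.

**Definition 1 (Symbolic network).** *Fix a prefix-closed regular set of admissible token strings, by default all strings. At time $t$, the control of a layer consists of the token $x_t$ and the symbols of all lower layers at times $t$ and $t-1$. The control selects the layer's affine update. An arbitrary decoder then maps the control and the new state to a symbol from a finite set. Initial symbols are fixed, and acceptance is a function of the final symbols.*

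*The network has margin $\delta>0$ if, in every layer, two admissible strings that end with the same control and with states less than $\delta$ apart yield the same symbol.*

Every symbolic network with finitely many reachable states has a margin. So does one whose decoders take the argmax of Lipschitz logits with a uniform gap.

A symbolic network may also use **scratch tokens**. Its top symbol then either names a scratch token to feed back, requests the next input letter, or accepts. The run starts with a request, and the input ends with a marker $\dashv$. All resulting token strings must be admissible.

The second model has no intermediate decoding. Call $\varphi$ *polynomially Lipschitz* if

$$\|\varphi(\mathbf h)-\varphi(\mathbf h')\|\le C(1+\|\mathbf h\|+\|\mathbf h'\|)^p\,\|\mathbf h-\mathbf h'\|$$

for some $C,p$. This class is closed under sums, products and composition. It contains the standard activations, sine and cosine, and normalization with a positive $\varepsilon$.

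**Definition 2 (Lipschitz network).** *Each layer computes $\mathbf s_t=\mathbf M\mathbf s_{t-1}+\mathbf b$. For each token, $\mathbf M$ and $\mathbf b$ are polynomially Lipschitz functions of the lower states at times $t$ and $t-1$. The score $\psi(w)$ of a word $w$ is a polynomially Lipschitz function of the final states of all layers.*

Layers with $\mathbf M=\mathbf 0$ act as delay lines, so this definition includes short convolutions.

## 3 One Address and Two

### 3.1 An energy inequality

Call an affine map $f$ **energy-bounded** if there is a constant $C\ge0$ with $\|f(\mathbf s)\|^2\le\|\mathbf s\|^2+C$ for all $\mathbf s$. Constant maps are energy-bounded, and the property is preserved by composition and by combining heads.

**Lemma 1 (Energy).** *Every one-address update is energy-bounded. A Rose-GDN head update is energy-bounded if and only if $\alpha<1$, or $\beta\mathbf v=\mathbf 0$, or $\mathbf R\mathbf k=\pm\mathbf k$.*

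*Proof.* In (3), put $\mathbf y=\mathbf S\mathbf D\mathbf k$. The new squared norm is $\|\mathbf S\mathbf D\|^2-\|\mathbf y\|^2+\|(1-\beta)\mathbf y+\beta\mathbf v\|^2$. Since $(1-\beta)^2+\beta(2-\beta)=1$, Cauchy–Schwarz gives

$$\|(1-\beta)\mathbf y+\beta\mathbf v\|^2\le\|\mathbf y\|^2+\frac{\beta}{2-\beta}\|\mathbf v\|^2 .$$

This proves the first claim.

In the three listed cases, (1) is respectively a strict contraction, a non-expansive linear map, or equal to (2). Otherwise $\alpha=1$, $\beta\mathbf v\ne\mathbf 0$, and $\boldsymbol\xi=(\mathbf I-\mathbf k\mathbf k^\top)\mathbf R^\top\mathbf k\neq\mathbf 0$. At $\mathbf S=\lambda\mathbf v\boldsymbol\xi^\top$ the squared norm then increases by $(2\lambda\beta\|\boldsymbol\xi\|^2+\beta^2)\|\mathbf v\|^2$, which is unbounded in $\lambda$. ∎

With finitely many controls, a one-address state therefore has norm $O(\sqrt t)$. It need not be bounded.

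**Example 1.** Use rule (2) with a state $(s_1,s_2)$ and $\alpha=1$. Token $a$ has $\beta=0$ and rotates by an irrational multiple of $\pi$. Token $b$ has $\mathbf R=\mathbf I$, $\beta=1$, $\mathbf k=\mathbf e_2$ and $v=1$, so it sets $s_2=1$. From any state, repeat $a$ until $|s_2|<1/2$ and then apply $b$. Each such round adds more than $3/4$ to the squared norm.

### 3.2 An additive memory inside Rose-GDN

In rule (1), the key can be orthogonal to the stored content during the erase and overlap it during the write. Let $\mathbf J_\phi=\mathbf I_r\otimes(\cos\phi,\sin\phi)^\top\in\mathbb R^{2r\times r}$.

**Lemma 2 (Additive memory).** *Choose phases $\phi_t$ and unit vectors $\boldsymbol\kappa_t\in\mathbb R^r$. In (1), let every block of $\mathbf R_t$ rotate by $\theta_t=\phi_t-\phi_{t-1}$, and let $\mathbf k_t=\mathbf J_{\phi_{t-1}+\pi/2}\,\boldsymbol\kappa_t$. Then $\mathbf H_t=\mathbf S_t\mathbf J_{\phi_t}$ satisfies*

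$$\mathbf H_t=\alpha_t\mathbf H_{t-1}+\beta_t\sin\theta_t\;\mathbf v_t\boldsymbol\kappa_t^\top. \tag{4}$$

*Proof.* Multiply (1) on the right by $\mathbf J_{\phi_t}$. Then use $\mathbf R_t^\top\mathbf J_{\phi_t}=\mathbf J_{\phi_{t-1}}$, $\mathbf k_t^\top\mathbf J_{\phi_{t-1}}=\mathbf 0$, and $\mathbf k_t^\top\mathbf J_{\phi_t}=\sin\theta_t\,\boldsymbol\kappa_t^\top$. ∎

Equation (4) is gated linear attention, with no erase term. Queries in the range of $\mathbf J_{\phi_t}$ read it exactly. Two alternating phases are enough, so a parity clock can supply them.

## 4 Counting Capabilities

Table 1 summarizes the results.

**Table 1:** The two orders for $\beta\in[0,2)$. The bounds in the middle column hold at every depth and width.

| | **Rule (2)** | **Rose-GDN, rule (1)** |
|---|---|---|
| State norm, finitely many controls | $O(\sqrt t)$, possibly unbounded | up to $\Theta(t)$ |
| Symbolic networks with a margin | regular languages with solvable monoid | strictly more, including majority |
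| The same, with scratch tokens | only regular languages | every recursively enumerable language |
| Margin on majority, Lipschitz networks | at best $e^{-\Theta(t)}$ | constant |

### 4.1 One address gives a finite automaton

A finite monoid is *solvable* if every group contained in it is solvable.

**Theorem 1 (Regularity without compactness).**

1. *In a symbolic network with energy-bounded updates and a positive margin, a finite automaton computes the symbols of all layers. The network accepts a regular language, with or without scratch tokens.*
2. *With all strings admissible and no scratch tokens, symbolic networks with rule (2) and a positive margin recognize exactly the regular languages with solvable syntactic monoid. If such a network with $L$ layers tracks the prefix products of a finite group, that group has derived length at most $L$.*

For bounded states, part 1 is Rabin's (1963) packing argument: nearby states have the same future, and a bounded set holds only finitely many separated points. Example 1 shows that this argument is unavailable here.

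Our proof uses the fact that a trajectory cannot lose more energy than it gains. On a set of times of positive density, the decaying part of the state is therefore bounded. Between suitable such times, the rest of the state moves under a compact Lie group. That group has finitely many components, and a margin cannot separate the points of a connected orbit, however large the orbit is. Appendix B gives the details.

Part 2 shows that the $d$-layer construction of Anonymous (2027) for groups of derived length $d$ has optimal depth among networks using rule (2).

### 4.2 Real-valued coupling

The next theorem assumes no margin at any layer. It says that after $n$ repetitions of a word, the repetition count has only an exponentially small hold on the score.

**Theorem 2 (Pumping).** *Consider a Lipschitz network in which every update is energy-bounded, with a constant that may vary between updates. For all words $w,u$ there are $c,C,p>0$ such that, for every $n$, infinitely many $n'>n$ satisfy*

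$$|\psi(wu^nw')-\psi(wu^{n'}w')|\le C(1+|w'|)^p\,e^{-cn}\qquad\text{for all words }w'. \tag{5}$$

*In particular, if $\psi$ is positive exactly on majority, then $|\psi(a^nb^n)|\le e^{-\Omega(n)}$.*

The last claim holds because $a^nb^n$ and $a^{n'}b^n$ have opposite labels. The same reasoning applies to $\{a^nb^n:n\ge1\}$ and to balanced parentheses. Even an inverse-polynomial margin is impossible for these languages.

For majority the exponential rate is attained. Two decaying heads can hold $2^{-\#a}$ and $2^{-\#b}$. The score $2^{-\#b}-\frac32\,2^{-\#a}$ then has the correct sign and magnitude at least $2^{-t-1}$.

Appendix C proves Theorem 2 by showing that, on periodic input, the whole stack converges exponentially to a recurrent orbit.

### 4.3 Two addresses give counters

**Theorem 3 (Counting with Rose-GDN).** *Fix any $\beta\in(0,2)$ and any angle $\theta\notin\pi\mathbb Z$. The counting layers below use $\alpha=1$, this gate $\beta$, and angles in $\{0,\pm\theta\}$.*

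1. *Two Rose-GDN layers output $\#a-\#b$ exactly. They decide majority with constant margin, both as a symbolic network and as a Lipschitz network. No one-layer symbolic Rose-GDN decides majority with a positive margin.*
2. *With scratch tokens, every recursively enumerable language is accepted by a one-layer, one-head symbolic Rose-GDN with $\mathbf S_t\in\mathbb R^{3\times2}$, $\mathbf S_0=\mathbf 0$, and margin $1$. Its decoder uses only the current token and which output coordinates are zero. For $\beta=1$ and $\theta=\pi/2$, the margin holds on all token strings.*

Both constructions apply Lemma 2 and are given in Appendix D. The second address is necessary for them. By Lemma 1 and Theorem 1, a symbolic Rose-GDN with a margin can accept a nonregular language only if some step has $\alpha=1$, a nonzero write, and $\mathbf R\mathbf k\neq\pm\mathbf k$.

## 5 Related Works

**Margins and boundedness.** Rabin (1963) proved that probabilistic automata with an isolated cut point accept regular languages, and Jeandel (2007) extended this to compact topological automata. Without rotations, and with $\alpha=\beta=1$, delta steps are projections onto affine subspaces. Finitely many such projections generate bounded orbits (Meshulam, 1996). Example 1 shows that one rotation destroys this boundedness, and Theorem 1 shows that regularity survives. The first inequality of Lemma 1 is of a kind standard in adaptive filtering (Hassibi et al., 1996).

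**State-tracking capabilities.** Shakerinava et al. (2026) relate depth to derived length for diagonal models at finite precision. Rochau (2027) proves the corresponding result in exact arithmetic for continuous stacks with simultaneously triangularizable transitions. That result allows real-valued coupling but assumes bounded states. Theorem 1(2) follows their layer-by-layer pattern. It assumes symbolic coupling, but needs neither boundedness nor a common triangular form. Results that use exact reflections, such as those for Complex KDA (Siems et al., 2026), fall outside our gate range.

**Counting and decoupled writes.** The closest precedent for our separation is due to Weiss et al. (2018): LSTMs can count, while the tied gates of a GRU keep its state bounded. A tied delta rule has no such bound once it rotates. Additive recurrences are known to count (Sarrof et al., 2024), and universality from counters is due to Minsky (1967). A recent preprint proves Turing completeness of linear attention (arXiv:2612.39772).

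Hatamizadeh et al. (2026) and Li et al. (2026) decouple erasing from writing by adding parameters. Zhang (2026) redirects a tied write by a later rotation, provided the memory is orthogonal to the key. Lemma 2 uses a similar orthogonality, but rotates before the write, which lets the write add to content already stored.

## 6 Concluding Remarks

Rules (1) and (2) have the same parameters and the same family of transition matrices, yet only the first can count with a fixed margin. The expressivity of a linear recurrence thus depends on how its write is aligned with its transition. Energy-boundedness is a one-step test of that alignment, and it constrains networks of every depth.

**Limitations and future work.** Our results concern one fixed model on inputs of all lengths, in exact arithmetic. They say nothing about training. The counters need $\alpha=1$, as do the group trackers of Anonymous (2027). Theorem 1 requires the margin on a regular set of strings, and not merely on the transcripts that the network generates. Theorem 2 excludes normalization with $\varepsilon=0$. We have not proved that energy-bounded Lipschitz networks with an output margin recognize only regular languages, and we leave that question open.

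## A Additional Background

For a linear map with $\|\mathbf M\|\le1$, let

$$N(\mathbf M)=\{\boldsymbol\xi:\|\mathbf M\boldsymbol\xi\|=\|\boldsymbol\xi\|\}=\ker(\mathbf I-\mathbf M^\top\mathbf M).$$

The restriction of $\mathbf M$ to $N(\mathbf M)^\perp$ has norm less than one. This splitting is classical, and energy-boundedness extends it to affine maps.

**Lemma 3.** *Let $f(\mathbf s)=\mathbf M\mathbf s+\mathbf b$ be energy-bounded. Then $\|\mathbf M\|\le1$. For every subspace $W\subseteq N(\mathbf M)$, both $\mathbf b$ and $\mathbf M(W^\perp)$ are orthogonal to $\mathbf MW$.*

*Proof.* Scaling $\mathbf s$ to infinity gives $\|\mathbf M\|\le1$. Let $\boldsymbol\xi\in W$. Then $\mathbf M^\top\mathbf M\boldsymbol\xi=\boldsymbol\xi$, so $\langle\mathbf M\boldsymbol\xi,\mathbf M\boldsymbol\tau\rangle=\langle\boldsymbol\xi,\boldsymbol\tau\rangle=0$ for $\boldsymbol\tau\in W^\perp$. Also,

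$$\|f(\lambda\boldsymbol\xi)\|^2-\|\lambda\boldsymbol\xi\|^2=2\lambda\langle\mathbf M\boldsymbol\xi,\mathbf b\rangle+\|\mathbf b\|^2$$

is bounded above over $\lambda\in\mathbb R$. Hence $\langle\mathbf M\boldsymbol\xi,\mathbf b\rangle=0$. ∎

**Topological dynamics.** Let $F$ be a continuous self-map of a compact metric space. A nonempty closed set $Y$ with $F(Y)\subseteq Y$ is *minimal* if it has no proper subset of this kind. Then $F(Y)=Y$, and every point of $Y$ returns to each of its neighborhoods infinitely often.

Two points $y,y'$ are *proximal* if $\liminf_n\operatorname{dist}(F^ny,F^ny')=0$. A set is *distal* if no two distinct points of it are proximal. In particular, $F$ is injective on a distal set. We use the Auslander–Ellis theorem: every point is proximal to a point that lies in a minimal set (Furstenberg, 1981, Chapter 8).

## B Proof of Theorem 1

### (i) Regularity

We induct on layers. Suppose $P$ is a finite deterministic automaton, with all vertices reachable, whose paths from the start are exactly the admissible strings and whose current vertex determines the symbols of the lower layers. Initially, $P$ is an automaton for the admissible set.

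Each edge $e$ of $P$ determines a control for the next layer, and hence an update $f_e$. There are finitely many edges, so one constant $C$ satisfies $\|f_e(\mathbf s)\|^2\le\|\mathbf s\|^2+C$ for all of them. For a path $u$, write $f_u(\mathbf s)=\mathbf M_u\mathbf s+\mathbf b_u$ and $N(u)=N(\mathbf M_u)$. All these maps are non-expansive, so

$$N(uu')\subseteq N(u),\qquad \mathbf M_uN(uu')\subseteq N(u'). \tag{6}$$

Let $X_p$ be the set of layer states reached by strings that end at vertex $p$. For $\mathbf s,\mathbf s'\in X_p$, write $\mathbf s\sim\mathbf s'$ if every nonempty path from $p$ yields the same final symbol from both. This relation is preserved by following an edge. By non-expansiveness and the margin, $\|\mathbf s-\mathbf s'\|<\delta$ implies $\mathbf s\sim\mathbf s'$. We need one consequence.

> (∗) If $Z\subseteq\overline{X_p}$ is connected, then all points of $X_p$ at distance less than $\delta/2$ from $Z$ are equivalent.

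Indeed, the open $\delta/2$-ball around a point of $Z$ meets exactly one class, and this class is locally constant on $Z$.

It suffices to show that there are finitely many classes. The reachable triples (vertex, class, last symbol) then form the automaton $\bar P$ for the next induction step.

Suppose there are infinitely many. The pairs (vertex, class) form a rooted directed graph of finite out-degree. By König's lemma, there is an infinite path $e_1e_2\cdots$ from the start of $P$, with states $\mathbf s_0,\mathbf s_1,\dots$, along which no pair repeats. We will find a repetition.

**Step 1: a compact group of loops.** Call a nonempty finite path $u$ *frequent* if the set of times $t$ with $e_{t+1}\cdots e_{t+|u|}=u$ has positive upper density. Nonempty subpaths of frequent paths are frequent. For each fixed length, the times at which a non-frequent path of that length starts have density zero.

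Choose a frequent $z$ that minimizes $\dim N(z)$, and let $p$ be its initial vertex. Put

$$W=N(z),\qquad \rho=\|\mathbf M_z|_{W^\perp}\|<1.$$

Let $\mathcal U$ be the set of loops $u$ at $p$ that begin with $z$ and for which $\mathbf M_u$ maps $W$ isometrically onto $W$. It is closed under concatenation. Moreover,

$$u\text{ begins with }z\text{ and }uz\text{ is frequent}\quad\Longrightarrow\quad u\in\mathcal U. \tag{7}$$

To see this, note that $N(uz)\subseteq W$ by (6), with equality by minimality. Applying (6) again, $\mathbf M_u$ is isometric on $W$ and maps it into $N(z)=W$.

For $u\in\mathcal U$, $\boldsymbol\xi\in W$ and $\boldsymbol\tau\in W^\perp$, Lemma 3 gives

$$f_u(\boldsymbol\xi+\boldsymbol\tau)=\mathbf M_u\boldsymbol\xi+f_u(\boldsymbol\tau),\qquad \mathbf M_u\boldsymbol\xi\in W,\quad f_u(\boldsymbol\tau)\in W^\perp. \tag{8}$$

Since $u$ begins with $z$, the map $f_u$ is $\rho$-Lipschitz on $W^\perp$. Let $\boldsymbol\tau_u$ be its fixed point there.

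Let $K$ be the closure of $\{\mathbf I\}\cup\{\mathbf M_u|_W:u\in\mathcal U\}$. A closed submonoid of an orthogonal group is a compact Lie group. So its identity component $K^0$ is a normal subgroup of some finite index $m$.

**Step 2: the contracting part is often bounded.** Define the loss

$$\lambda_t=\|\mathbf s_{t-1}\|^2+C-\|\mathbf s_t\|^2\ge0.$$

Telescoping gives $\sum_{t\le T}\lambda_t\le CT+\|\mathbf s_0\|^2$. Hence the times $t$ with $\lambda_{t+1}+\dots+\lambda_{t+|z|}>B$ have upper density at most $C|z|/B$. For large $B$, this is less than the upper density of the occurrences of $z$. The set $A$ of times at which $z$ starts and this sum is at most $B$ then has positive upper density.

Write $\mathbf s_t=\boldsymbol\xi_t+\boldsymbol\tau_t$ along $W\oplus W^\perp$. For $t\in A$, Lemma 3 gives $\|\mathbf s_{t+|z|}\|^2=\|\boldsymbol\xi_t\|^2+\|\mathbf M_z\boldsymbol\tau_t+\mathbf b_z\|^2$. Therefore

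$$B\ge\|\boldsymbol\tau_t\|^2-\big(\rho\|\boldsymbol\tau_t\|+\|\mathbf b_z\|\big)^2 .$$

As $\rho<1$, the vectors $\boldsymbol\tau_t$ with $t\in A$ lie in a bounded set.

Partition that set into finitely many pieces of diameter less than $(1-\rho)\delta/2$. Some subset $A'\subseteq A$ of upper density $\eta>0$ has all its $\boldsymbol\tau_t$ in one piece and all its times congruent modulo $|z|$.

**Step 3: a return within the identity component.** Choose an integer $\ell$ with $\eta\ell>m$. As a function of $t$, the count $|A'\cap[t,t+\ell)|$ is bounded and has upper mean $\eta\ell$. It therefore exceeds $m$ on a set of positive upper density. For some $t$ in that set, the path $e_{t+1}\cdots e_{t+\ell+|z|}$ is frequent.

Take $t_0<\dots<t_m$ in $A'\cap[t,t+\ell)$. For $i<j$, let $u_{ij}$ be the path from time $t_i$ to time $t_j$. It has length at least $|z|$, so it begins with $z$, and $u_{ij}z$ is frequent. Thus $u_{ij}\in\mathcal U$ by (7).

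Two of the $m+1$ elements $\mathbf I,\mathbf M_{u_{01}}|_W,\dots,\mathbf M_{u_{0m}}|_W$ lie in the same coset of $K^0$. So some $u=u_{ij}$ has $\mathbf M_u|_W\in K^0$. By (8), $\boldsymbol\xi_{t_j}=\mathbf M_u\boldsymbol\xi_{t_i}$ and $\boldsymbol\tau_{t_j}=f_u(\boldsymbol\tau_{t_i})$. The contraction estimate gives

$$\|\boldsymbol\tau_{t_j}-\boldsymbol\tau_u\|\le\|\boldsymbol\tau_{t_i}-\boldsymbol\tau_u\|\le\frac{\|\boldsymbol\tau_{t_i}-\boldsymbol\tau_{t_j}\|}{1-\rho}<\frac\delta2 .$$

Both $\mathbf s_{t_i}$ and $\mathbf s_{t_j}$ are therefore at distance less than $\delta/2$ from the connected set $Z=K^0\boldsymbol\xi_{t_i}+\boldsymbol\tau_u$.

**Step 4: reachable states fill $Z$.** Choose $n_k\to\infty$ with $(\mathbf M_u|_W)^{n_k}\to\mathbf I$. Let $u'$ be empty or in $\mathcal U$. The states $f_{u'u^{n_k}}(\mathbf s_{t_i})$ belong to $X_p$, and by (8) they converge to $\mathbf M_{u'}\boldsymbol\xi_{t_i}+\boldsymbol\tau_u$. Taking closures gives $Z\subseteq\overline{X_p}$.

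By (∗), $\mathbf s_{t_i}\sim\mathbf s_{t_j}$. This is the required repetition, and the induction is complete.

Finally, running a finite automaton with scratch tokens gives a one-way finite automaton with $\varepsilon$-moves. Its language is regular. ∎

### (ii) The exact class

**Upper bound.** We show that each layer raises the derived length of groups in the transition monoid by at most one. The induction starts from the one-vertex automaton.

Let $G$ be a nontrivial group in the transition monoid of $\bar P$, with identity $\epsilon$. Let $G_0$ be the kernel of the induced homomorphism into the transition monoid of $P$. It suffices to show that $G_0$ is abelian.

Fix a vertex $\bar p$ in the image of $\epsilon$, lying over $p\in P$. Let $\mathbf s\in X_p$ be the state after a string that leads to $\bar p$. The nonempty words that act as elements of $G_0$ form a semigroup $\mathcal V$ of loops at $p$.

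Choose $z\in\mathcal V$ minimizing $\dim N(z)$, and put $W=N(z)$. By (6) and minimality, $N(zz)=N(zuz)=W$ for all $u\in\mathcal V$. It follows that $\mathbf M_zW=W$, and then that every $\mathbf M_u$ maps $W$ isometrically onto $W$. So (8) holds on $\mathcal V$, and $f_z$ is a strict contraction on $W^\perp$.

For one head of rule (2),

$$\|\alpha\mathbf X\mathbf R^\top(\mathbf I-\beta\mathbf k\mathbf k^\top)\|^2=\alpha^2\big(\|\mathbf X\|^2-\beta(2-\beta)\|\mathbf X\mathbf R^\top\mathbf k\|^2\big).$$

Since $\beta<2$, a linear step that preserves the norm of $\mathbf X$ sends it to $\mathbf X\mathbf R^\top$. On $W$, each $\mathbf M_u$ therefore acts head by head as an element of the abelian group $\mathcal T_n$. Hence the maps $\mathbf M_u|_W$ commute.

For $u,u'\in\mathcal V$, the states $f_{uu'}(\mathbf s)$ and $f_{u'u}(\mathbf s)$ thus differ by a vector in $W^\perp$. Enough copies of $z$ bring them within $\delta$, and one more copy makes their last symbols agree. So $uu'z^j$ and $u'uz^j$ send $\bar p$ to the same vertex for large $j$.

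Cancelling $z^j$ in $G_0$ shows that $uu'$ and $u'u$ agree at $\bar p$. Elements of $G$ are determined by their action on the image of $\epsilon$, so $G_0$ is abelian.

The syntactic monoid of the recognized language, or the tracked group, is a quotient of the final transition monoid. Every group in a quotient of a finite monoid is the image of a group in that monoid. Both upper bounds follow.

**Construction.** By Krohn & Rhodes (1965), a regular language with solvable syntactic monoid is recognized by a cascade of cyclic counters and flip-flops. Each component's action is selected by the current letter and the previous states of earlier components.

A cyclic counter is one layer with $\alpha=1$, $\beta=0$, initial state $(1,0)$ and rotations of finite order. A flip-flop is one layer with $\alpha=1$, $\mathbf R=\mathbf I$ and $\mathbf k=\mathbf e_1$. It uses $\beta=0$ to hold and $\beta=1$ to write $0$ or $1$. All reachable sets are finite, so there is a margin. These layers obey both (1) and (2). ∎

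## C Proof of Theorem 2

After substituting the lower updates, the coefficients of each layer depend only on the token and the previous lower states. Reading $u$ thus acts on the joint state by a map $F$ of the same triangular form. Its coefficients are polynomially Lipschitz, and its affine layer maps are energy-bounded.

**Lemma 4 (Exponential approach to recurrence).** *For every joint state $\mathbf h$, there are a compact minimal distal set $Y$, a point $y^*\in Y$ and $c>0$ such that $\|F^n\mathbf h-F^ny^*\|=O(e^{-cn})$.*

*Proof.* We induct on layers, starting from the one-point system. Let $Y$ and $y^*$ be given for the lower layers. Write $\mathbf h_n$ for their true orbit and $y_n=F^ny^*$. Over a lower state $y$, the next layer acts by $\mathbf s\mapsto\mathbf M(y)\mathbf s+\mathbf b(y)$. For $y\in Y$, put

$$\mathbf M^{(n)}(y)=\mathbf M(F^{n-1}y)\cdots\mathbf M(y),\qquad W(y)=\bigcap_{n\ge1}N\big(\mathbf M^{(n)}(y)\big).$$

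*A uniform splitting.* The map $\mathbf M(y)$ sends $W(y)$ isometrically into $W(Fy)$. The set $\{(y,\boldsymbol\xi):\boldsymbol\xi\in W(y)\}$ is closed. Taking limits of orthonormal frames, each set $\{y:\dim W(y)\ge d\}$ is closed, and it is also forward invariant. By minimality, $\dim W(y)$ is constant.

Consequently $W(y)$ depends continuously on $y$, and $\mathbf M(y)W(y)=W(Fy)$. Lemma 3 gives

$$\mathbf M(y)\,W(y)^\perp\subseteq W(Fy)^\perp,\qquad \mathbf b(y)\in W(Fy)^\perp. \tag{9}$$

The pairs $(y,\boldsymbol\tau)$ with $\boldsymbol\tau$ a unit vector in $W(y)^\perp$ form a compact set. It is covered by the increasing open sets $\{\|\mathbf M^{(n)}(y)\boldsymbol\tau\|<1\}$, so a single $n$ suffices, with a maximum below one. Together with (9), this gives $C_1$ and $\rho<1$ such that

$$\|\mathbf M^{(n)}(y)|_{W(y)^\perp}\|\le C_1\rho^n\qquad\text{for all }y\in Y\text{ and all }n. \tag{10}$$

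Every orbit over $Y$ is therefore bounded: its $W$-component has constant norm, and (10) bounds the other component.

*The true orbit.* The true layer states satisfy $\|\mathbf s_n\|=O(n+1)$, because $\mathbf b(\mathbf h_n)$ is bounded. The coefficients are Lipschitz on bounded sets, so

$$\mathbf s_{n+1}=\mathbf M(y_n)\mathbf s_n+\mathbf b(y_n)+\boldsymbol\varepsilon_n$$

with $\boldsymbol\varepsilon_n$ exponentially small.

Let $\boldsymbol\Pi_n$ be the orthogonal projection onto $W(y_n)$. Let $\mathbf U_n:W(y^*)\to W(y_n)$ be the isometry induced by $\mathbf M^{(n)}(y^*)$. By (9), consecutive terms of the sequence $\mathbf U_n^{-1}\boldsymbol\Pi_n\mathbf s_n$ differ by at most $\|\boldsymbol\varepsilon_n\|$. The sequence thus converges exponentially to some $\boldsymbol\xi\in W(y^*)$.

Take any $\mathbf s'$ with $\boldsymbol\Pi_0\mathbf s'=\boldsymbol\xi$, and let $\mathbf s'_n$ be its orbit over $y^*$. Then $\boldsymbol\Pi_n(\mathbf s_n-\mathbf s'_n)=\boldsymbol\Pi_n\mathbf s_n-\mathbf U_n\boldsymbol\xi$ is exponentially small. The other component $\mathbf d_n$ of $\mathbf s_n-\mathbf s'_n$ satisfies

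$$\mathbf d_{n+1}=\mathbf M(y_n)\mathbf d_n+(\mathbf I-\boldsymbol\Pi_{n+1})\boldsymbol\varepsilon_n,$$

so it is exponentially small by (10). It remains to choose such an $\mathbf s'$ with $(y^*,\mathbf s')$ in a minimal distal set.

*Recurrence.* Apply the Auslander–Ellis theorem in the compact orbit closure of $(y^*,\boldsymbol\xi)$. It gives a point $(y',\mathbf s')$ that is proximal to $(y^*,\boldsymbol\xi)$ and lies in a minimal set $Y'$. Since $Y$ is distal, $y'=y^*$. Over a common base point, the distance between $W$-components is constant in time. Proximality therefore forces $\boldsymbol\Pi_0\mathbf s'=\boldsymbol\xi$.

By the same reasoning, two proximal points of $Y'$ have the same base point and the same $W$-component. For every $n$, both have $n$-th preimages in $Y'$. These preimages share a base point, because $F$ is injective on $Y$. By (10), the remaining components of the two points differ by at most $C_1\rho^n\operatorname{diam}Y'$ for every $n$. The points coincide, so $Y'$ is distal. ∎

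**Completing the proof.** Apply Lemma 4 to the joint state $\mathbf h$ reached by $w$. The point $F^ny^*$ lies in a minimal set, so infinitely many $n'>n$ satisfy $\|F^{n'}y^*-F^ny^*\|\le e^{-cn}$. For these $n'$,

$$\|F^{n'}\mathbf h-F^n\mathbf h\|=O(e^{-cn}),$$

with a constant independent of $n$ and $n'$. All the states $F^n\mathbf h$ lie in one bounded set.

Now feed the same suffix to two states from that set. Below, $\operatorname{poly}(t)$ denotes a polynomial bound that does not depend on the suffix or on the two states. Since $\|\mathbf M\|\le1$ and the coefficients grow polynomially, induction on layers bounds all states after $t$ tokens by $\operatorname{poly}(t)$. The distances $\Delta^\ell_t$ between the two runs in layer $\ell$ then satisfy

$$\Delta^\ell_{t+1}\le\Delta^\ell_t+\operatorname{poly}(t)\sum_{j<\ell}\Delta^j_t .$$

A second induction on layers gives $\Delta_t^\ell\le\operatorname{poly}(t)\sum_j\Delta_0^j$. The score contributes one more polynomial factor, which proves (5). ∎

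## D Proof of Theorem 3

We use Lemma 2 with $r=1$, $\kappa_t=1$, $\alpha_t=1$, $\mathbf S_0=\mathbf 0$ and $\mathbf q_t=\mathbf J_{\phi_t}$. Then

$$\mathbf o_t=\mathbf o_{t-1}+\beta\sin\theta_t\,\mathbf v_t. \tag{11}$$

The query is a unit vector determined by the control. If all outputs are integer vectors, any decoder that reads only the control and the output therefore has margin $1$.

### (i) Majority

The first layer has $\alpha=1$, a zero correction gate and rotation angle $\pi$. It starts at $(1,0)$ and outputs $\sigma_t=(-1)^t$. Put $d_t=1$ if $x_t=a$ and $d_t=-1$ otherwise. The second layer uses

$$\phi_t=\frac{1-\sigma_t}{2}\,\theta,\qquad \phi_{t-1}=\frac{1+\sigma_t}{2}\,\theta,\qquad \theta_t=-\sigma_t\theta,\qquad v_t=-\frac{\sigma_td_t}{\beta\sin\theta}.$$

For each token, these parameters and the resulting key, query and rotation are Lipschitz functions of $\sigma_t$. By (11), $o_t=d_1+\dots+d_t=\#a-\#b$. The score $o_t-\frac12$ has the correct sign and magnitude at least $\frac12$.

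For the lower bound, let $f_a(\mathbf s)=\mathbf M\mathbf s+\mathbf b$ be the update of a single Rose-GDN layer on the token $a$. If $\mathbf M\mathbf s=\mathbf s$, then $\mathbf M$ preserves the norm of each head $\mathbf X$ of $\mathbf s$. Since the correction gates are less than $2$, each head has $\beta\mathbf X\mathbf k=\mathbf 0$, and so $\langle\mathbf X,\beta\mathbf v\mathbf k^\top\rangle=0$.

Thus $\mathbf b$ is orthogonal to $\ker(\mathbf I-\mathbf M)$. For a non-expansive $\mathbf M$, this kernel equals $\ker(\mathbf I-\mathbf M^\top)$. Hence $\mathbf b$ lies in the range of $\mathbf I-\mathbf M$, and $f_a$ has a fixed point.

The states after $a,a^2,\dots$ are therefore bounded. For some $1\le i<j$, the states after $a^i$ and $a^j$ are less than $\delta$ apart. Then $a^ib^i$ and $a^jb^i$ receive the same symbol, although only the second is in majority.

### (ii) Scratch tokens

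We use Minsky's theorem (1967, Chapter 14): for every recursively enumerable $A\subseteq\mathbb N$, some two-counter machine started at $(2^N,0)$ halts exactly when $N\in A$.

Number the input letters $1,\dots,B-1$, and let $A$ be the set of base-$B$ values of the words in the language. Consider the following three-counter program.

- On a letter $x$, it replaces its first counter $N$ by $BN+x$, using the second as workspace. It then requests another letter.
- On $\dashv$, it computes $2^N$ by repeated doubling and runs Minsky's machine for $A$. It accepts if that machine halts.

The instruction that follows a read depends only on the letter read. Each instruction $I$ adds a fixed vector $\mathbf d_I\in\{-1,0,1\}^3$ to the counters. It then chooses the next action according to which counters are zero.

Give each instruction two scratch tokens $I^+$ and $I^-$, with the following parameters.

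| Token | $\phi_{t-1}$ | $\phi_t$ | $\mathbf v_t$ | Decoder output |
|---|---|---|---|---|
| input letter or $\dashv$ | $0$ | $0$ | $\mathbf 0$ | $I^+$ for the first instruction of its routine |
| $I^+$ | $0$ | $\theta$ | $\mathbf d_I/(\beta\sin\theta)$ | $I^-$ |
| $I^-$ | $\theta$ | $0$ | $\mathbf 0$ | the next action of $I$, given the zeros of $\mathbf o_t$ |

The admissible strings are the prefixes of concatenations of input letters, $\dashv$, and pairs $I^+I^-$. This set is regular and contains every transcript. On it, the phases of consecutive tokens match. By (11), $\mathbf o_t$ is the integer vector obtained by summing $\mathbf d_I$ over the tokens $I^+$ seen so far. The network therefore runs the program exactly, with margin $1$.

For $\beta=1$ and $\theta=\pi/2$, all keys, queries, values and rotations have integer entries. The outputs are then integer vectors on every token string, so the margin holds with all strings admissible. ∎
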